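# Smooth Universal Formulas in Radicals for Safe Control Are Exponentially Long

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a closed-form controller must be if it is infinitely differentiable and satisfies $N$ affine inequalities in $m$ inputs whenever they are strictly compatible. For $m\ge2$ and $N\ge 2m+1$, we prove that every such controller built from arithmetic operations, radicals and case distinctions has length $(N/m)^{\Omega(m)}$ on each of its open pieces. A lower bound of $2^{\Omega(m)}$ holds already for one Lyapunov or barrier inequality with the saturation constraints $|u_j|\le1$. Hence the Lin–Sontag formula for inputs in a Euclidean ball has no short analogue in radicals for inputs in a box. Intermediate results may be reused if cost is measured by the total degree of the radicands and outputs. In that measure the optimal cost under saturation is $2^{\Theta(m)}$. In contrast, for every finite $r$, a $\mathcal C^r$ controller under saturation has pieces of length $O(rm^4)$. The results need no complexity-theoretic hypothesis, and they do not cover transcendental operations. The main tool is a Bertini theorem for branched covers of the plane whose bounds depend only on the ramification per sheet.

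**Keywords:** universal formula, control Lyapunov function, control barrier function, input saturation, algebraic complexity.

## 1. Introduction

A feedback law for a safety-critical system has to stabilize the plant, keep it away from unsafe states and respect actuator limits. For control-affine dynamics, each requirement becomes an affine inequality in the input. A universal formula turns the coefficients of these inequalities into an admissible input, whatever system they come from. For one inequality there is a formula that is smooth and one line long. For many, the available short smooth formulas require special structure or are implicit. This paper proves that there is an obstruction: in radicals, a smooth universal formula cannot be short.

### 1.1 Literature Review

Sontag's formula [3] makes Artstein's theorem [2] constructive, producing an analytic feedback from a control Lyapunov function (CLF) with one square root. Control barrier functions (CBFs) lead to inequalities of the same type [4]. Lin and Sontag [5] obtained a short formula for inputs in a Euclidean ball, and Malisoff and Sontag [6] treated certain Minkowski balls. Explicit laws for intervals and boxes are reviewed in [7]. Recent formulas for several constraints cover single-input systems [8] and mirrored, linearly independent or two-constraint configurations [9]. The minimum-norm controller handles any number of constraints and has simple rational pieces [10], but it is not differentiable in general.

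Our starting point is the work of Mestres, Cortés and Sontag [1]. They construct a smooth universal formula for all $m$ and $N$ as the minimizer of a strictly convex function. Lacking a closed form, they approximate it by a neural network that depends only on $m$ and $N$. This raises the question of whether some other smooth selection has a closed form of moderate size. We are not aware of an earlier superpolynomial lower bound for this question.

For rational computations, lower bounds can be obtained by counting degrees, as in Koiran's weak model [11, 12]. Radicals defeat this count. For example, $a-\sum_{j=1}^m\sqrt{b_j^2+1}$ is short, yet it has $2^m$ branches, and a formula might treat each combination of active constraints on a different branch. Ruling this out requires control of the hyperplanes over which a branched cover becomes reducible. Known results bound the dimension of this set [14], or give estimates that grow with the degree of the variety [13], which here is exponential.

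Our proof combines several classical ideas. These are the Zeuthen–Segre count for a pencil, the relation between multiplicities of dual varieties and Milnor numbers [15, 16], the use of the Hodge index theorem to prove connectedness [17], and the count of multiplicities on a grid [18]. Lemma 4.1 adapts the Baire argument of [19], and Proposition 5.1 follows Mostowski's induction on dimension [20].

#### Statement of Contributions

Our first contribution is a Bertini theorem that remains effective when the number of sheets is exponential (Proposition 3.1).

Our second and main contribution is an exponential lower bound for smooth universal formulas given by arithmetic operations and radicals (Theorem 4.3). It holds for $N\ge2m+1$ general constraints and for one constraint under saturation. It bounds both the written length and the total degree of the radicands and outputs. Case distinctions are free, and the degree bound survives the addition of exact solvers for univariate equations of polynomial degree.

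Our third contribution shows that, under saturation, the degree bound is optimal up to the constant in the exponent, and that it fails for every finite order of differentiability (Section 5).

#### Notation

We write $[N]=\{1,\dots,N\}$ and use boldface for vectors. The $\ell_1$ norm is $\|\cdot\|_1$. Smooth means $\mathcal C^\infty$, and analytic means real analytic. The topological Euler characteristic is $\chi$. Lines of $\mathbb P^2$ are also regarded as points of the dual plane.

## 2. Problem Statement

Consider the system $\dot{\mathbf x}=f(\mathbf x)+g(\mathbf x)\mathbf u$ with $\mathbf u\in\mathbb R^m$. We study two design tasks.

**Example 2.1** *(Several affine constraints).* At a given state, CLFs, CBFs and input limits impose inequalities $A_i+\mathbf B_i^\top\mathbf u\le0$, $i\in[N]$. We assume $N\ge m+1$. As in [1], let $\mathcal P$ be the open set of data $\mathbf p=(A_i,\mathbf B_i)_{i\in[N]}$ for which some $\mathbf u$ satisfies all the inequalities strictly. •

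**Example 2.2** *(Input saturation).* One CLF or CBF inequality $a+\mathbf b^\top\mathbf u\le0$ is imposed together with $|u_j|\le1$, $j\in[m]$. The data are $\mathbf p=(a,\mathbf b)$, and the strictly feasible data form the set $\mathcal Q=\{a<\|\mathbf b\|_1\}$. •

Let $\mathcal D$ denote either $\mathcal P$ or $\mathcal Q$, and put
$$
q=\Big\lfloor \frac{N-1}{m}\Big\rfloor^{\lfloor m/2\rfloor}\ \text{ if }\mathcal D=\mathcal P,
\qquad
q=2^{\lfloor m/2\rfloor}\ \text{ if }\mathcal D=\mathcal Q. \tag{1}
$$
A *universal formula* is a map $k:\mathcal D\to\mathbb R^m$ such that $k(\mathbf p)$ satisfies the constraints for every $\mathbf p\in\mathcal D$. It need not satisfy them strictly.

**Assumption 1** *(Regularity).* Either $k$ is analytic, or $k$ is smooth and there is a countable field $\mathbb F\subset\mathbb R$ such that, at every $\mathbf p\in\mathcal D$, the components of $k(\mathbf p)$ are algebraic over $\mathbb F(\mathbf p)$.

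The second alternative includes every smooth semialgebraic map, such as the controller of [1]. It also includes every smooth map computed exactly by a terminating algorithm that uses finitely many real constants, arithmetic, roots and comparisons.

A *closed form* for $k$ on an open ball $\mathcal B\subset\mathcal D$ is a finite list of analytic functions $\mathcal B\to\mathbb C$ that contains the components of $k|_{\mathcal B}$. Each entry $\psi$ must be one of the following:

- (a) a constant, a coordinate, or a sum, difference, product or quotient of earlier entries;
- (b) a *radical*, meaning that $\psi^e$ equals an earlier entry, the *radicand*, for some integer $e\ge2$;
- (c) a *root* of a nonzero polynomial of degree at most $\delta$ whose coefficients are earlier entries.

If (c) is not used, the closed form is *in radicals* and we set $\delta=1$. Such a form can be written out without abbreviations, with integer powers written as products. Its *length* $\ell$ is the number of occurrences of coordinates in the resulting $m$ expressions.

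We also use a cost that allows intermediate results to be reused. Each entry satisfies an irreducible polynomial equation $P(\mathbf p,\psi)=0$, where $P\in\mathbb C[\mathbf p,z]$. Define its *degree* by
$$\deg\psi=\deg_{\mathbf p}P/\deg_zP .$$
For rational functions this is the usual degree. The *weight* $W$ of a closed form is the sum of the degrees of the radicands in (b), the roots in (c), and the components of $k$. Arithmetic operations are not charged.

The degree is the height over a function field, and we recall its standard description [21, Chapters 2–3]. Let $E$ be an extension of $\mathbb C(\mathbf p)$ of finite degree $d$. A *place* of $E$ is a valuation $w:E^*\to\mathbb Z$, onto, that restricts to $e_w\ge1$ times the order along an irreducible hypersurface $V$ of projective space. We write $w\mid V$ and say that $w$ lies above $V$. If $f_w$ is its residue degree, put $\omega_w=f_w\deg V/d$. Then, for $\psi\in E^*$,
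$$
\sum_{w\mid V}e_w\omega_w=\deg V,\qquad
\deg\psi=\sum_w\omega_w\max\{0,w(\psi)\}=\sum_w\omega_w\max\{0,-w(\psi)\}. \tag{2}
$$
In particular, degree is subadditive under all four arithmetic operations, and $\deg\psi^e=e\deg\psi$.

Consider now a written expression. One occurrence of a coordinate contributes at most $1,\tfrac12,\tfrac14,\dots$ to the degrees of the successive radicands that contain it, and finally to the output. The list of its subexpressions is therefore a closed form with
$$W\le2\ell. \tag{3}$$

**Problem 1.** Decide whether there are universal formulas satisfying Assumption 1 with closed forms in radicals of length, or weight, polynomial in $m$ and $N$.

## 3. Splitting of Lines in a Branched Cover

In this section $E$ is an extension of $\mathbb C(x,y)$ of degree $d$. Define the ramification per sheet, and its part above a line $L$, by
$$\rho=\sum_w(e_w-1)\omega_w,\qquad \beta_L=\sum_{w\mid L}(e_w-1)\omega_w .$$
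The *mass* of a place $w\mid L$ is $e_w\omega_w$. By (2), the masses above $L$ sum to one. Our first result forces every line whose places divide into two substantial groups to be substantially ramified or to have high multiplicity on one curve.

**Proposition 3.1** *(Bertini theorem per sheet).* There is an effective divisor $\Delta$ in the dual plane, possibly zero, with $\deg\Delta\le6(\rho+1)^2d$ and the following property. If a set of places above a line $L$ has total mass $\tau$, then
$$\operatorname{mult}_L\Delta\ge\big(\tau(1-\tau)-2\beta_L\big)d .$$

*Proof.* We use standard facts about surfaces [22], Euler characteristics of algebraic families [23] and curve singularities [24].

• *A smooth model.* Take a smooth projective surface $S$ with function field $E$ and a morphism $\pi:S\to\mathbb P^2$ inducing the given extension. After blowing down, we may assume that $\pi$ contracts no $(-1)$-curve. Let $H$ be the pullback of the class of a line and let $K$ be the canonical class. Then $H$ is nef and $H^2=d$. Places $w$ correspond to irreducible curves $C_w\subset S$ that are not contracted, and $H\cdot C_w=d\omega_w$.

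The Jacobian of $\pi$ defines an effective divisor $R$ of class $K+3H$, with $R\cdot H=\rho d$. This divisor is nef. Indeed, an irreducible curve $\Gamma$ with $R\cdot\Gamma<0$ would have $\Gamma^2<0$ and $K\cdot\Gamma<-3H\cdot\Gamma\le0$. It would be a $(-1)$-curve, so $K\cdot\Gamma=-1$ and $H\cdot\Gamma=0$, which we excluded.

By Bertini's theorem, the preimage $C$ of a general line is smooth and irreducible. Adjunction gives $\chi(C)=-H\cdot(H+K)=(2-\rho)d$.

• *Constructing $\Delta$.* The function
$$\eta(L)=\chi(\pi^{-1}L)-\chi(C)$$
is constructible on the dual plane and vanishes on a dense open set. Define $\Delta=\sum_Z\eta_ZZ$, where $Z$ runs over irreducible curves and $\eta_Z$ is the general value of $\eta$ on $Z$. This sum is finite.

Fix a line $L$ and a general point $O\in L$. The fiber $\pi^{-1}(O)$ has $d'=(1-\beta_L)d$ points. The pencil of lines through $O$ defines a map $S\setminus\pi^{-1}(O)\to\mathbb P^1$. Summing Euler characteristics over its fibers gives
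$$\chi(S)-d'=2\big(\chi(C)-d'\big)+\sum_{L'\ni O}\eta(L').$$
In the dual plane, this pencil is a general line through $L$. Away from $L$, it meets each component $Z$ of $\Delta$ in $\deg Z-\operatorname{mult}_LZ$ distinct points, at which $\eta=\eta_Z$. It avoids the finitely many other exceptional points. The last sum is therefore $\eta(L)+\deg\Delta-\operatorname{mult}_L\Delta$. Taking $L$ first general and then arbitrary, we obtain
$$
\deg\Delta=\chi(S)+(2\rho-3)d,\qquad
\operatorname{mult}_L\Delta=\eta(L)+\beta_Ld. \tag{4}
$$

• *Bounding the multiplicities.* Write $\beta=\beta_L$ and $\pi^*L=F+G$, where $F$ is the reduced preimage. Then $G$ is effective and $G\cdot H=\beta d$. If $\mu$ is the sum of the Milnor numbers of $F$, then
$$\chi(F)=-F\cdot(F+K)+\mu .$$
Substituting $F\equiv H-G$ in (4) and using that $R$ is nef, we get
$$\operatorname{mult}_L\Delta=\mu-G^2+R\cdot G\ge\mu-G^2. \tag{5}$$

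Let $F_1$ be the sum of the curves $C_w$ for the chosen places, and let $F_2=F-F_1$. At a common point of $F_1$ and $F_2$ with intersection number $I$, the Milnor number of $F$ is at least $2I-1\ge I$. Hence $\mu\ge F_1\cdot F_2$.

Put $\tau_i=F_i\cdot H/d$, so that $\tau_1+\tau_2+\beta=1$. The Hodge index theorem states that $D^2\le(D\cdot H)^2/d$ for every rational divisor $D$. For $D=F_1+G/2$ it gives
$$\tau_1d-F_1\cdot F_2+\tfrac14G^2\le(\tau_1+\beta/2)^2d,$$
that is,
$$F_1\cdot F_2-\tfrac14G^2\ge(\tau_1\tau_2-\beta^2/4)d .$$
For $D=G$ it gives $-\tfrac34G^2\ge-\tfrac34\beta^2d$. Adding these inequalities and using (5),
$$\operatorname{mult}_L\Delta\ge(\tau_1\tau_2-\beta^2)d .$$

We have $\tau_1=\tau-\beta_1$ and $\tau_2=1-\tau-\beta_2$, with $\beta_1,\beta_2\ge0$ and $\beta_1+\beta_2=\beta\le1$. Thus $\tau_1\tau_2-\beta^2\ge\tau(1-\tau)-2\beta$, as required. Only finitely many lines have $\beta_L>0$. Applying the estimate at a general point of each component therefore shows that $\Delta$ is effective.

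• *Bounding the degree.* Let $p_g=h^0(S,K)$. Noether's formula gives $\chi(S)\le12(1+p_g)-K^2$. Since $R^2\ge0$, we have $K^2=(R-3H)^2\ge(9-6\rho)d$. By (4),
$$\deg\Delta\le12p_g+8\rho d .$$

The restriction of $K-jH$ to $C$ has degree $(\rho-3-j)d$. If this is negative, $K-jH$ has no sections, because $H$ is nef. Otherwise the restriction has at most $(\rho-3-j)d+1\le(\rho-2-j)d$ independent sections. The restriction sequences for $j=0,1,\dots$ yield
$$p_g\le\sum_{0\le j\le\rho-3}(\rho-2-j)d\le\tfrac12\rho^2d .$$
Hence $\deg\Delta\le(6\rho^2+8\rho)d\le6(\rho+1)^2d$. ∎

The next result shows that closed forms have little ramification, and that their places cannot divide very unevenly.

**Lemma 3.2** *(Fields generated by closed forms).* Suppose $E$ is generated over $\mathbb C(x,y)$ by a list obeying (a)–(c), in which the degrees of the radicands and roots sum to at most $W$. Then:

1. $\rho\le2\delta^2W$.
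2. If more than one place lies above a line, some set of these places has mass $\tau$ with $\tau(1-\tau)\ge2/(9\delta)$.

*Proof.* Consider one step $E'\subset E''=E'(\psi)$, of degree $e$. For a place $w$ of $E'$, the products $e_{w'}\omega_{w'}$ over the places $w'$ of $E''$ above $w$ sum to $e_w\omega_w$. The contribution of $w$ to $\rho$ thus increases by at most $\omega_w$, and it does not increase if $w$ is unramified in $E''$.

A radical step ramifies only at zeros and poles of the radicand. By (2), it increases $\rho$ by at most twice the degree of the radicand.

A root step ramifies only below a pole of $\psi$, or at a zero of the discriminant of its monic minimal polynomial over $E'$. Since $\omega_w\le e\omega_{w'}$, places of the first kind contribute at most $e\deg\psi$. The discriminant is, up to sign, a product of $e(e-1)$ differences of conjugates of $\psi$, so its degree is at most $2e(e-1)\deg\psi$. The total increase is at most $2\delta^2\deg\psi$. This proves the first claim.

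For the second, take the first step at which more than one place lies above the line. If it is a radical step, the extension is Galois, so the new places have equal masses. Some union of them has $\tau\in[\tfrac13,\tfrac12]$. If it is a root step, the masses are multiples of $1/e$, and any one of them satisfies $\tau(1-\tau)\ge1/(2\delta)$. Total masses are preserved in later steps. ∎

Call a family of $q^2$ distinct lines *spread* if every effective divisor $\Delta$ in the dual plane satisfies
$$\sum_L\operatorname{mult}_L\Delta\le q\deg\Delta,$$
where the sum is over the family.

**Proposition 3.3** *(Zeros above spread lines).* In the setting of Lemma 3.2, let $\phi\in E^*$ have degree at most $2W+1$. If $\phi$ has a zero above each of $q^2$ spread lines, then
$$q\le38\,\delta\,(2\delta^2W+1)^2. \tag{6}$$

*Proof.* Suppose $M_1$ of the lines have one place above them and $M_2$ have several. For a line of the first kind, the unique place is a zero of $\phi$ and satisfies $\omega_w=1-\beta_L$. By (2), $M_1\le\deg\phi+\rho$.

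For the lines of the second kind, Proposition 3.1 and Lemma 3.2 give
$$\frac{2M_2}{9\delta}\le\frac1d\sum_L\operatorname{mult}_L\Delta+2\rho\le6q(\rho+1)^2+2\rho .$$
Note that the number of sheets $d$ has canceled. Adding the two estimates,
$$q^2\le\deg\phi+(1+9\delta)\rho+27\delta q(\rho+1)^2 .$$
Both $\rho+1$ and $\deg\phi$ are at most $2\delta^2W+1$. Dividing by $q\ge1$ gives (6). ∎

## 4. An Exponential Lower Bound for Smooth Universal Formulas

We first show that one piece of a smooth formula constrains the whole formula.

**Lemma 4.1** *(Continuation).* Under Assumption 1, a polynomial identity in $(\mathbf p,k(\mathbf p))$ that holds on a ball holds throughout $\mathcal D$.

*Proof.* The set $\mathcal D$ is connected. Indeed, lowering $a$, or all the $A_i$, preserves feasibility and leads into the convex set where these coordinates are negative. It therefore suffices to prove that $k$ is analytic along every open segment in $\mathcal D$, since the identity then propagates along segments from ball to ball. Only the second alternative of Assumption 1 needs an argument.

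Let $\varphi(t)$ be a component of $k$ along such a segment. Enlarge $\mathbb F$ to contain the coefficients of the parametrization. Every $t$ then satisfies $Q(t,\varphi(t))=0$ for one of countably many nonzero polynomials $Q$. We use two facts. A smooth function satisfying one such equation on an interval is semialgebraic, hence analytic [25, Proposition 8.1.8]. Also, by Puiseux expansion, a semialgebraic function that vanishes to infinite order at an endpoint of an interval is zero near that endpoint.

Let $X$ be the closed set where $\varphi$ is not analytic, and suppose $X\neq\emptyset$. On each complementary interval, one equation holds at uncountably many points and hence identically. The set $X$ has no isolated point: the product of the equations on its two sides would hold near such a point, making $\varphi$ analytic there.

By Baire's theorem, there are an open interval $I$ meeting $X$ and a nonzero $Q$ such that $\Psi(t)=Q(t,\varphi(t))$ vanishes on $X\cap I$. No point of $X\cap I$ is isolated, so all derivatives of $\Psi$ vanish there. On each component of $I\setminus X$, the function $\Psi$ is analytic, semialgebraic and flat at an endpoint, so it is zero. Thus $\Psi=0$ on $I$ and $\varphi$ is analytic on $I$, a contradiction. ∎

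Define
$$\phi=A_N+\mathbf B_N^\top k\ \text{ on }\mathcal P,\qquad \phi=1-k_1^2\ \text{ on }\mathcal Q .$$
Write $\mathbf p=(\boldsymbol\xi,\boldsymbol\zeta)$. For $\mathcal P$, the vector $\boldsymbol\xi$ collects the $A_i$ and $\boldsymbol\zeta$ collects the $\mathbf B_i$. For $\mathcal Q$, we take $\boldsymbol\xi=(a,\mathbf b)$ and there is no $\boldsymbol\zeta$.

**Lemma 4.2** *(Boundary hypersurfaces).* Let $k$ be a universal formula satisfying Assumption 1. Suppose that $P(\mathbf p,\phi)=0$ on a ball, with $P\in\mathbb C[\mathbf p,z]$ irreducible. Then $\phi$ is not identically zero on the ball, and $P(\mathbf p,0)$ is divisible by each of $q^2$ polynomials $D_{ij}$, $i,j\in[q]$, that are linear in $\boldsymbol\xi$. Moreover, some substitution
$$\boldsymbol\zeta=\boldsymbol\zeta^0,\qquad \boldsymbol\xi=\mathbf v_0^0+x\mathbf v_1^0+y\mathbf v_2^0$$
turns $D_{ij}$ into $y+s_ix+t_j$, with distinct $s_1,\dots,s_q$ and distinct $t_1,\dots,t_q$.

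*Proof.* By Lemma 4.1, the identity $P(\mathbf p,\phi)=0$ holds on all of $\mathcal D$. For the same reason, it suffices to show that $\phi$ is nonzero somewhere in $\mathcal D$. Put $h=\lfloor m/2\rfloor$.

• *Input saturation.* The constraints imply
$$0\le|b_1|+b_1k_1\le\sum_j(|b_j|+b_jk_j)\le\|\mathbf b\|_1-a .$$
If $b_1\ne0$, then $k_1\to-\operatorname{sign}b_1$ as $a\uparrow\|\mathbf b\|_1$. So $k_1$ takes both signs, and $\phi=1$ somewhere. Also, for each $\boldsymbol\sigma\in\{\pm1\}^m$, the polynomial $P(\mathbf p,0)$ vanishes on the part of the hyperplane $a=\boldsymbol\sigma^\top\mathbf b$ where all $\sigma_jb_j>0$. It is therefore divisible by $a-\boldsymbol\sigma^\top\mathbf b$.

Substitute $a=y$, $b_j=2^jx$ for $j\le h$, and $b_j=2^j$ for $h<j\le2h$. If $m$ is odd, set $b_m=0$ and fix $\sigma_m=1$. Different signs give different signed sums of powers of two, so this produces the required grid.

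• *Several constraints.* At feasible data with $\mathbf B_N=\mathbf 0$ we have $\phi=A_N<0$. Choose disjoint sets $I_1,\dots,I_m\subset[N-1]$ of size $\kappa=\lfloor(N-1)/m\rfloor$. Define $\boldsymbol\zeta^0$ by letting $\mathbf B_i$ be the $j$th unit vector for $i\in I_j$, letting $\mathbf B_N=-(1,\dots,1)$, and setting all other $\mathbf B_i$ to zero.

For $J=\{i_1,\dots,i_m,N\}$ with $i_j\in I_j$, let $D_J$ be the determinant with rows $(\mathbf B_i^\top,A_i)$, taken in this order. It is an irreducible polynomial. The cofactors $\lambda_i(\boldsymbol\zeta)$ of its last column equal $1$ at $\boldsymbol\zeta^0$ and satisfy
$$\sum_{i\in J}\lambda_i(A_i+\mathbf B_i^\top\mathbf u)=D_J\quad\text{for all }\mathbf u. \tag{7}$$

Let $\mathbf p^0$ have $\boldsymbol\zeta=\boldsymbol\zeta^0$, with $A_i=0$ for $i\in J$ and $A_i=-1$ otherwise. Take $\mathbf p$ near $\mathbf p^0$ with $D_J<0$, and solve
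$$A_i+\mathbf B_i^\top\mathbf u=D_J\Big/\sum_{l\in J}\lambda_l\qquad(i=i_1,\dots,i_m).$$
By (7), the same equation holds for $i=N$. The solution is small, so the remaining inequalities also hold strictly. Hence $\mathbf p\in\mathcal P$.

Putting $\mathbf u=k(\mathbf p)$ in (7) gives $D_J/\lambda_N\le\phi\le0$. Letting $D_J\uparrow0$ shows that $P(\mathbf p,0)$ vanishes on the hypersurface $D_J=0$ near $\mathbf p^0$. There this hypersurface is a graph over the variables other than $A_N$, so $D_J$ divides $P(\mathbf p,0)$.

At $\boldsymbol\zeta^0$ we have $D_J=\sum_{i\in J}A_i$. Set $A_N=y$. For $0\le l<\kappa$, give the $l$th element of $I_j$ the value $A_i=l\kappa^jx$ if $j\le h$, and $A_i=l\kappa^j$ if $h<j\le2h$. Set all other $A_i$ to zero, and fix $i_m$ if $m$ is odd. Uniqueness of expansions in base $\kappa$ gives the grid. ∎

We can now answer Problem 1 in the negative.

**Theorem 4.3** *(Exponential lower bound).* Let $k$ be a universal formula on $\mathcal P$ or $\mathcal Q$ that satisfies Assumption 1, and let $q$ be given by (1). Every closed form for $k$, on any ball, satisfies
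$$W+1\ge\frac{\sqrt q}{13\,\delta^{5/2}} .$$
Every closed form in radicals has length $\ell\ge\sqrt q/25-1$.

*Proof.* We restrict to a generic plane and apply Proposition 3.3.

• *Passing to a generic plane.* Let $\mathbf v_0,\mathbf v_1,\mathbf v_2$ be vectors of new indeterminates. Put $\mathbb L=\mathbb C(\boldsymbol\zeta,\mathbf v_0,\mathbf v_1,\mathbf v_2)$ and let $\mathbb K$ be its algebraic closure. This field has characteristic zero and the cardinality of the continuum, so it is isomorphic to $\mathbb C$. Section 3 therefore applies over $\mathbb K$.

The substitution $\boldsymbol\xi=\mathbf v_0+x\mathbf v_1+y\mathbf v_2$ embeds $\mathbb C(\mathbf p)$ in $\mathbb K(x,y)$. Extend it to an embedding $\iota$ of the field generated by the closed form into an algebraic closure of $\mathbb K(x,y)$. The images of the entries obey (a)–(c) and generate a finite extension $E$ of $\mathbb K(x,y)$.

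• *Degrees do not increase.* Let $\psi$ be an entry, or $\phi$, with irreducible polynomial $P$, and let $P^\iota$ be the result of substituting in $P$. The map $\mathbf v_0\mapsto\mathbf v_0+x\mathbf v_1+y\mathbf v_2$ is an automorphism of the polynomial ring in all the variables. Thus $P^\iota$ is irreducible in that ring, and hence in $\mathbb L[x,y,z]$ by Gauss's lemma.

Its irreducible factors in $\mathbb K[x,y,z]$ are consequently conjugate over $\mathbb L$, up to scalars. They all have the same degree in $z$ and the same degree in $(x,y)$. One of them is the polynomial of $\iota(\psi)$, so $\deg\iota(\psi)\le\deg\psi$. Since $\boldsymbol\zeta$ has become constant, subadditivity also gives $\deg\iota(\phi)\le2W+1$ in both examples.

• *The zeros persist.* Now let $P$ be the polynomial of $\phi$. Each $D_{ij}$ of Lemma 4.2 becomes the equation of a line $L_{ij}$ defined over $\mathbb L$. These lines are distinct because their specializations are distinct. The equation of $L_{ij}$ divides $P^\iota(x,y,0)$. It thus divides the constant term in $z$ of one factor of $P^\iota$ and, by conjugacy, of every factor.

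Let $\sum_lc_l(x,y)z^l$ be the factor that vanishes at $\iota(\phi)\neq0$. Suppose $\iota(\phi)$ had no zero above $L_{ij}$. Its reciprocal would be integral along that line, so all the ratios $c_l/c_0$ would be regular along it. The equation of $L_{ij}$ would then divide every $c_l$, contradicting irreducibility. Hence $\iota(\phi)$ has a zero above each $L_{ij}$.

• *The lines are spread.* Suppose a nonzero form of degree $c$ on the dual plane over $\mathbb K$ has multiplicity $\mu_{ij}$ at $L_{ij}$. Vanishing to at least these orders is a homogeneous linear system in the coefficients of the form. Its entries are polynomials in $\boldsymbol\zeta,\mathbf v_0,\mathbf v_1,\mathbf v_2$. Rank cannot increase under specialization, so the system still has a nonzero solution at the values given by Lemma 4.2.

We obtain a nonzero complex polynomial $T(s,t)$ of degree at most $c$ with multiplicity at least $\mu_{ij}$ at $(s_i,t_j)$. Write $T=T_0\prod_i(s-s_i)^{a_i}$, where no $s-s_i$ divides $T_0$. On each line $s=s_i$, the multiplicities of $T_0$ sum to at most $\deg T_0$. Therefore
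$$\sum_{i,j}\mu_{ij}\le q\sum_ia_i+q\deg T_0\le qc .$$

Proposition 3.3 now gives (6), and hence $q\le152\,\delta^5(W+1)^2$. In radicals, (3) and (6) give $q\le608(\ell+1)^2$. Both claims follow. ∎

Because the theorem holds on every ball, the cost is not confined to a few badly conditioned data.

**Corollary 4.4** *(Algorithms with branching).* Consider an algorithm that uses finitely many real constants, arithmetic, real radicals and comparisons. Suppose it halts on all of $\mathcal D$ and outputs a smooth universal formula. Then almost every $\mathbf p\in\mathcal D$ lies in a ball on which it performs a fixed sequence of operations with analytic results. If it takes $s$ radicals there, and all its inputs and results have degree at most $D$, then
$$(s+m)D+1\ge\sqrt q/13 .$$

*Proof.* There are countably many finite computation paths. Each is followed on a semialgebraic set, where its results are semialgebraic. Outside a set of smaller dimension, that set is open and those results are analytic. This proves the first claim. The output satisfies Assumption 1, and on each such ball $W\le(s+m)D$. Apply Theorem 4.3. ∎

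**Remark 4.5** *(Smooth networks with hard constraints).* The authors of [1] ask for architectures that are both smooth and exactly feasible. Suppose a network has $T$ layers, each given on finitely many semialgebraic pieces by radical expressions of length at most $\lambda$. This allows ReLU, the activation $(t+\sqrt{t^2+1})/2$, products, quotients and normalization. If the network is a smooth universal formula, Theorem 4.3 gives $\lambda^T+1\ge\sqrt q/25$. Transcendental activations, such as the SiLU used in [1], are not covered. •

## 5. Sharpness Under Input Saturation

On $\mathcal Q$, put $\gamma=\|\mathbf b\|_1-a>0$. Given any function $\varepsilon$ with $0<\varepsilon\le\gamma/m$, define
$$k_j=-\frac{b_j}{\sqrt{b_j^2+\varepsilon^2}},\qquad j\in[m]. \tag{8}$$
Then $|k_j|<1$ and $-b_jk_j>|b_j|-\varepsilon$. Hence $a+\mathbf b^\top k<-\gamma+m\varepsilon\le0$, and (8) satisfies all constraints strictly. It remains to choose $\varepsilon$.

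**Proposition 5.1** *(Matching exponential weight).* There is an analytic universal formula on $\mathcal Q$ with a closed form in square roots of weight $O(9^m)$. Thus the least weight in radicals, among formulas satisfying Assumption 1, is $2^{\Theta(m)}$.

*Proof.* Let $\gamma_j$ be $\gamma$ plus the sum of the $m-j$ smallest numbers $|b_i|$. We construct analytic functions with $0<\nu_j\le\gamma_j$. Start with $\nu_0=\tfrac12\sqrt{a^2+\sum_ib_i^2}$, which is at most $\gamma_0$ because $|a|\le\gamma+\|\mathbf b\|_1$.

For $j\in[m]$, let $\Sigma_j$ be the set of vectors in $\{0,\pm1\}^m$ with exactly $j$ nonzero entries. For $\boldsymbol\sigma\in\Sigma_j$ define
$$g_j=a+\frac{\nu_{j-1}}2-\sum_i\sqrt{b_i^2+\Big(\frac{\nu_{j-1}}{2m}\Big)^2},\qquad
Q_{\boldsymbol\sigma}=(a-\boldsymbol\sigma^\top\mathbf b)^2+\sum_{i:\,\sigma_i=0}b_i^2,$$
$$\nu_{\boldsymbol\sigma}=\sqrt{g_j^2+Q_{\boldsymbol\sigma}}-g_j,\qquad
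\nu_j=\Big(3\sum_{\boldsymbol\sigma\in\Sigma_j}\nu_{\boldsymbol\sigma}^{-1}\Big)^{-1}.$$
Note that $-\gamma\le g_j\le-\gamma+\nu_{j-1}/2$.

If $Q_{\boldsymbol\sigma}=0$, then $\gamma=2\sum_{\sigma_ib_i<0}|b_i|$. So $m-j$ entries of $\mathbf b$ vanish, and one further entry has modulus at most $\gamma/2$. This gives $\nu_{j-1}\le3\gamma/2$ and $g_j<0$. Hence every $\nu_{\boldsymbol\sigma}$ is positive and analytic on $\mathcal Q$.

At a given point, let $\boldsymbol\sigma$ carry the signs of the $j$ entries of largest modulus, choosing either sign for a zero entry. With $T=\gamma_j-\gamma$, we have $a-\boldsymbol\sigma^\top\mathbf b=T-\gamma$ and $\sqrt{Q_{\boldsymbol\sigma}}\le\gamma+2T$. Therefore $\nu_{\boldsymbol\sigma}\le\sqrt{Q_{\boldsymbol\sigma}}+2\gamma\le3\gamma_j$, so $\nu_j\le\gamma_j$. We may take $\varepsilon=\nu_m/m$ in (8).

To bound the weight, write $\nu_{\boldsymbol\sigma}^{-1}=\big(g_j+\sqrt{g_j^2+Q_{\boldsymbol\sigma}}\big)/Q_{\boldsymbol\sigma}$. At any place, the pole order of the numerator is at most the largest pole order among $a$, the $b_i$ and $\nu_{j-1}$. By (2),
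$$\deg\nu_j\le\deg\nu_{j-1}+1+2|\Sigma_j| .$$
There are thus $O(3^m)$ radicands and outputs, each of degree $O(3^m)$. The lower bound is Theorem 4.3. ∎

**Proposition 5.2** *(Finite differentiability).* For every $r\ge1$ there is a $\mathcal C^r$ universal formula on $\mathcal Q$ with finitely many pieces, each an expression in square roots of length $O(rm^4)$. It can be evaluated with $O(m^2+m\log r)$ arithmetic operations, comparisons and square roots.

*Proof.* For $c\in\{m,\dots,2m\}$, let $t_c$ be the unique solution of
$$\sum_i\max\{|b_i|-t,0\}-a=ct .$$
Then $0<t_c\le\gamma/m$ and
$$t_c=\max_{I\subset[m]}\frac{\sum_{i\in I}|b_i|-a}{c+|I|},$$
so $t_c$ is continuous and piecewise linear. It is linear near every point where $\theta_c=\prod_i(b_i^2-t_c^2)$ is nonzero.

The $m+1$ numbers $t_c$ are distinct, since the left side of their defining equation does not depend on $c$. At least one of them differs from all the $|b_i|$, so some $\theta_c$ is nonzero. We can therefore use in (8) the convex combination
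$$\varepsilon=\frac{\sum_c\theta_c^{2r}t_c}{\sum_c\theta_c^{2r}} .$$

Where $\theta_c\ne0$, the derivatives of order $j\le r$ of $\theta_c^{2r}$ and $\theta_c^{2r}t_c$ are $O(|\theta_c|^{2r-j})$, uniformly on bounded sets. Since $\theta_c$ is locally Lipschitz, both functions are $\mathcal C^r$, with these derivatives equal to zero where $\theta_c=0$. Hence $\varepsilon$ and $k$ are $\mathcal C^r$.

On each piece, $t_c$, $\theta_c$ and $\varepsilon$ have lengths $O(m)$, $O(m^2)$ and $O(rm^3)$, respectively, and $k$ has $m$ components. After sorting the $|b_i|$, each $t_c$ and $\theta_c$ takes $O(m)$ operations. The powers are computed by repeated squaring. ∎

**Remark 5.3** *(Implicit formulas).* The equation
$$\sum_j\sqrt{b_j^2+\varepsilon^2}-a=2m\varepsilon$$
has a unique positive solution on $\mathcal Q$. It is analytic by the implicit function theorem, and it is at most $\gamma/m$. Multiplying over all signs of the square roots gives a homogeneous polynomial equation of degree $2^m$ in which $\varepsilon^{2^m}$ has a nonzero constant coefficient. Thus $\deg\varepsilon\le1$, and (8) has weight $O(m)$ if one root step with $\delta=2^m$ is allowed. So Theorem 4.3 must depend on $\delta$, and it cannot follow from the degree of the controller alone. A controller can have a short implicit description, as in [1], while all its descriptions in radicals are exponentially long. •

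## 6. Conclusions, Limitations, and Future Work

Smooth universal formulas built from arithmetic, radicals and case distinctions have length exponential in the number of inputs, both for $N\ge2m+1$ general constraints and for one constraint under saturation. In the latter case the cost comes from infinite differentiability, since each finite order is attainable at polynomial length.

The bounds concern exact formulas that are valid for all strictly feasible data. They do not restrict numerical approximation or designs that assume a uniform feasibility margin, and their constants make them informative only for large problems. They also leave open the possibility of programs with polynomially many operations whose intermediate results have exponential degree. That case, analytic formulas with exponentials and logarithms, and the optimal constant in the exponent remain open.
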